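\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{\LARGE \bf On the Number of Modes Stabilized by Constant and Open-Loop Inputs in Bilinear Systems with a Quadratic Control Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koopman-based identification produces homogeneous bilinear models of high dimension $N$, whose controllers are often designed with quadratic control Lyapunov functions (CLFs). Hanna et al.\ proved that, for one unconstrained input, a global quadratic CLF implies that some constant input stabilizes all $N$ modes, and they gave numerical evidence for an extension to several inputs when $N$ is large. We determine how much of this implication survives in the worst case. With two or more inputs, the number of modes that a constant input is guaranteed to stabilize is exactly zero for even $N\geq4$, and exactly one for all other $N$. Admitting time-varying open-loop inputs raises the guarantee to at most seven, however large $N$ is. Finally, for two inputs and every $N\geq2$, we construct an open set of systems with a quadratic CLF on which no constant input stabilizes more than $\lceil N/2\rceil$ modes. No open set achieves a smaller number.
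\end{abstract}

\section{Introduction}\label{sec:intro}

Koopman operator methods replace a nonlinear control-affine plant by a bilinear model in a space of observables \cite{goswami2017}. The model is simple in structure, but usually has far more states than inputs. Stabilizing feedback for such models is commonly obtained from a quadratic control Lyapunov function (CLF) \cite{huang2018,strasser2025}, so it matters how much the existence of such a function demands of the model.

Hanna, Hoischen, Hirche and Lederer \cite{hanna2026} argue that it demands a great deal. They prove that a quadratic CLF yields a stabilizing \emph{constant} input whenever a certain semidefinite program (SDP) is an exact relaxation of the CLF condition. Exactness always holds for one input. For several inputs, they observe it in random experiments of large dimension, and conclude that constant control stabilizability is almost necessary in that regime.

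The single-input statement is closely related to Finsler's lemma \cite{finsler1937} and to Feron's theorem that a quadratically stabilizable switched system with two subsystems has a Hurwitz convex combination \cite{feron1996}. Planar single-input systems with an additive input term are treated in \cite{tibken1999}. It is well known that relaxations with more constraints can be inexact, see, e.g., \cite{ai2023}. It is also known from switched systems that state feedback can succeed where no single open-loop signal stabilizes all initial states \cite{sun2005,jungers2017}. The usual obstruction is the growth of volume, and it gives an elementary planar counterexample with two inputs, recalled in Section~\ref{sec:background}. However, volume growth certifies only \emph{one} unstable direction. This leaves room for an approximate form of the conclusion of \cite{hanna2026}, in which a constant input, or at least an open-loop input, stabilizes all but a few modes of a high-dimensional system. We are not aware of earlier work that decides this.

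We show that no such approximate form holds for general homogeneous bilinear systems with two or more unconstrained inputs. In every even dimension $N\geq4$, we construct a two-input system with a quadratic CLF for which every constant input leaves \emph{all} eigenvalues in the open right half-plane. In the other dimensions, exactly one stable eigenvalue is forced. We then construct two-input systems with a quadratic CLF, in every dimension, for which each input signal drives at most a seven-dimensional subspace of initial states to the origin. Lastly, we show that with two inputs, $\lfloor N/2\rfloor$ modes can resist constant control on an open set of such systems, and that this number is optimal. These are worst-case results. They do not contradict the conditional theorem of \cite{hanna2026}, and they make no claim about typical random matrices or particular dictionaries.

Section~\ref{sec:background} reviews quadratic CLFs for bilinear models, and Section~\ref{sec:problem} defines the quantities we study. The constructions and main results are in Section~\ref{sec:main}, and conclusions follow in Section~\ref{sec:conclusion}.

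\section{Background on Bilinear Models}\label{sec:background}

A Koopman model\footnote{\textbf{Notation:} Bold symbols denote vectors and matrices. The imaginary unit is $\ii$, a bar denotes complex conjugation, and $(\cdot)^*$ the conjugate transpose. We identify $\C$ with $\R^2$, so that the inner product of $\xi$ and $v$ is $\Re(\bar\xi v)$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\bm1$ is the all-ones vector. For two inputs we abbreviate $w=u_1+\ii u_2$. Constants in $O(\cdot)$ may depend on the dimension and on fixed design parameters, but never on $\epsilon$, the time, the state or the input.} with $N$ observables and $m$ inputs has the form
\begin{align}\label{eq:sys}
\dot{\bm z}=\bm A_{\bm u}\bm z,\qquad \bm A_{\bm u}:=\bm A+\sum_{i=1}^m u_i\bm B_i,
\end{align}
with $\bm z\in\R^N$ and $\bm u\in\R^m$. As in \cite{hanna2026}, the real matrices $\bm A,\bm B_i$ are arbitrary, the input is unconstrained, and descent is required on all of $\R^N$.

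\begin{definition}[Quadratic CLF]
Let $\bm Q$ be symmetric and positive definite. The function $V(\bm z)=\frac12\bm z^\top\bm Q\bm z$ is a CLF if for every $\bm z\neq\bm0$ there is a $\bm u$ with $\bm z^\top\bm Q\bm A_{\bm u}\bm z<0$.
\end{definition}

Equivalently, every unit vector $\bm z$ satisfies
\begin{align}\label{eq:clf}
\bm z^\top\bm Q\bm B_i\bm z=0\ \text{ for all } i\quad\Rightarrow\quad\bm z^\top\bm Q\bm A\bm z<0.
\end{align}
Compactness of the sphere has two consequences. First, \eqref{eq:clf} persists, with the same $\bm Q$, under small perturbations of $\bm A,\bm B_1,\dots,\bm B_m$. Second, for large $\beta$, the bounded feedback
\begin{align}\label{eq:fb}
u_i(\bm z)=-\beta\,\bm z^\top\bm Q\bm B_i\bm z/\|\bm z\|^2,
\end{align}
a normalized version of Gutman's law \cite{gutman1981}, makes $\dot V$ negative on the sphere. By homogeneity, it is exponentially stabilizing.

For $m=1$, condition \eqref{eq:clf} implies that $\bm A_{\bm u}$ is Hurwitz for some constant $\bm u$, by \cite[Lemma~4 and Theorem~1]{hanna2026} or by Finsler's lemma. For $m=2$ this fails. The system
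\begin{align}\label{eq:planar}
\dot a=a+w\bar a,\qquad a\in\C,
\end{align}
has the CLF $\frac12|a|^2$, but its eigenvalues are $1\pm|w|$. Appending stable states gives a counterexample in any dimension $N\geq2$, in which a constant input still stabilizes $N-1$ modes.

\section{Problem Formulation}\label{sec:problem}

To measure how much an input achieves without feedback, we consider the initial states that it stabilizes.

\begin{definition}[Stabilized modes]
For a locally integrable signal $\bm u:[0,\infty)\to\R^m$, let $\mathcal S(\bm u)$ be the subspace of initial states for which the solution of \eqref{eq:sys} tends to $\bm 0$. We write $\kappa_{\rm o}$ for the maximum of $\dim\mathcal S(\bm u)$ over all such open-loop signals, and $\kappa_{\rm c}$ for the maximum over constant signals.
\end{definition}

For constant $\bm u$, $\dim\mathcal S(\bm u)$ is the number of eigenvalues of $\bm A_{\bm u}$ with negative real part, counted with multiplicity.

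\begin{definition}[Guaranteed modes]
The numbers $\kappa_{\rm c}^\star(m,N)$ and $\kappa_{\rm o}^\star(m,N)$ are the minima of $\kappa_{\rm c}$ and $\kappa_{\rm o}$ over all systems \eqref{eq:sys} that have a quadratic CLF.
\end{definition}

The single-input theorem reads $\kappa_{\rm c}^\star(1,N)=\kappa_{\rm o}^\star(1,N)=N$. Our goal is to find what these guarantees become for $m\geq2$, and how small $\kappa_{\rm c}$ can be on an open set of systems.

Two reductions will be used. Additional inputs with $\bm B_i=\bm0$ change nothing, so upper bounds on $\kappa^\star_{\rm c}$ and $\kappa^\star_{\rm o}$ need only be proved for $m=2$. Moreover, \emph{appending a stable state} $\dot z_{N+1}=-z_{N+1}$ preserves the existence of a quadratic CLF and increases $\kappa_{\rm c}$ and $\kappa_{\rm o}$ by one.

\section{Limits of Constant and Open-Loop Control in High Dimensions}\label{sec:main}

Section~\ref{sec:forced} identifies the dimensions in which one stable mode is forced. Section~\ref{sec:bank} introduces the common part of our high-dimensional examples, a bank of weakly unstable oscillators that feedback can damp through a single port. In Section~\ref{sec:core}, we give a four-dimensional system that is repelling under all constant inputs, and in Section~\ref{sec:constant} we connect it to the bank to determine $\kappa_{\rm c}^\star$. Driving the bank in two other ways yields the open-loop bound in Section~\ref{sec:open} and the open sets in Section~\ref{sec:robust}.

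\subsection{A Forced Stable Mode}\label{sec:forced}

In odd dimensions, we use the classical argument that a homogeneous vector field has an invariant ray.

\begin{lemma}\label{lem:forced}
If \eqref{eq:sys} has a quadratic CLF and $N$ is odd or $N=2$, then $\kappa_{\rm c}\geq1$.
\end{lemma}
\begin{proof}
Let $N$ be odd and let $\bm u(\bm z)$ be the feedback \eqref{eq:fb}. Every continuous tangent field on an even-dimensional sphere has a zero \cite{milnor1965}. Applied to the tangential part of $\bm A_{\bm u(\bm z)}\bm z$, this gives a unit vector with $\bm A_{\bm u(\bm z)}\bm z=\lambda\bm z$. Since $\lambda\bm z^\top\bm Q\bm z=\dot V<0$, the constant input $\bm u(\bm z)$ produces the eigenvalue $\lambda<0$.

Let $N=2$ and suppose $\kappa_{\rm c}=0$. Then $\tr\bm A_{\bm u}\geq0$ and $\det\bm A_{\bm u}\geq0$ for all $\bm u$. Letting $\bm u$ grow along lines shows that every matrix in the span of the $\bm B_i$ has zero trace and nonnegative determinant. The traceless matrices form a three-dimensional space, in which the symmetric ones form a plane whose nonzero elements have negative determinant. The span thus has dimension at most one. The single-input theorem now gives $\kappa_{\rm c}=2$, a contradiction.
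\end{proof}

\subsection{CLF-Condition for an Oscillator Bank}\label{sec:bank}

Fix $n\geq1$, $\gamma>0$ and the frequencies $\omega_j=2^j$. For small $\epsilon>0$, the bank has state $\bm y\in\C^n$, input $v\in\C$ and output $\xi\in\C$, and is given by
\begin{align}\label{eq:bank}
\dot y_j=(\ii\epsilon\omega_j+\epsilon^2\gamma)y_j+\epsilon^2v,\qquad \xi=\sum_{j=1}^n y_j.
\end{align}
Since the frequencies differ, $|\xi|^2$ and $\|\bm y\|^2$ agree on average. To exploit this pointwise, let $\bm\Lambda=\operatorname{diag}(\omega_j)$, and let $\bm X$ be the Hermitian matrix with $X_{jj}=0$ and $X_{jk}=1/(\ii(\omega_k-\omega_j))$ for $j\neq k$. Then $\ii(\bm X\bm\Lambda-\bm\Lambda\bm X)=\bm1\bm1^\top-\bm I$, that is,
\begin{align}\label{eq:avg}
2\Re(\bm y^*\bm X\,\ii\bm\Lambda\bm y)=|\bm1^\top\bm y|^2-\|\bm y\|^2.
\end{align}
This identity holds for any list of distinct real frequencies. The matrix $\bm X$ is familiar from mean value estimates for exponential sums \cite{montgomery1974}, and the next two lemmas follow the usual Lyapunov constructions of averaging and singular perturbation theory \cite{khalil2002}.

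\begin{lemma}\label{lem:storage}
Fix $\eta>0$. For all small $\epsilon$, there is a positive definite quadratic form $W(\bm y)$ such that, along \eqref{eq:bank},
\begin{align}\label{eq:storage}
\dot W={}&\Re(\bar\xi v)+(\gamma+\eta)|\xi|^2-\eta\|\bm y\|^2\notag\\
&+O(\epsilon)(\|\bm y\|^2+|v|^2).
\end{align}
\end{lemma}
\begin{proof}
Take $W=\frac{1}{2\epsilon^2}\|\bm y\|^2+\frac{\gamma+\eta}{\epsilon}\bm y^*\bm X\bm y$, which is positive definite for small $\epsilon$. The first term has derivative $\gamma\|\bm y\|^2+\Re(\bar\xi v)$. By \eqref{eq:avg}, the second has derivative $(\gamma+\eta)(|\xi|^2-\|\bm y\|^2)$, up to the stated remainder.
\end{proof}

We connect the bank to a bilinear \emph{actuator}
\begin{align}\label{eq:act}
\dot{\bm x}=\bm F_{\bm u}\bm x+\bm G\xi,\qquad v=\bm H\bm x,
\end{align}
where $\bm x\in\R^4$, $\bm F_{\bm u}=\bm F_0+u_1\bm F_1+u_2\bm F_2$, and $\xi,v$ are read as vectors in $\R^2$. The interconnection is a system \eqref{eq:sys} with $\bm z=(\bm x,\bm y)$, $m=2$ and $N=2n+4$. It has a quadratic CLF under a condition that does not involve $n$.

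\begin{lemma}\label{lem:inter}
Suppose there are $\mu>0$ and $\bm R\in\R^{4\times2}$ such that
\begin{align*}
\Psi:=\mu(\bm x-\bm R\xi)^\top(\bm F_0\bm x+\bm G\xi)+\xi^\top\bm H\bm x+\gamma|\xi|^2
\end{align*}
is negative for all $(\bm x,\xi)\neq\bm0$ that satisfy
\begin{align}\label{eq:cone}
(\bm x-\bm R\xi)^\top\bm F_i\bm x=0,\qquad i=1,2.
\end{align}
Then, for every $n$ and all sufficiently small $\epsilon$, the interconnection of \eqref{eq:bank} and \eqref{eq:act} has a quadratic CLF.
\end{lemma}
\begin{proof}
By compactness, there is an $\eta>0$ such that $\Psi\leq-\eta(\|\bm x\|^2+|\xi|^2)$ on the closed cone \eqref{eq:cone}. Take $W$ from Lemma~\ref{lem:storage} and let $V=\frac\mu2\|\bm x-\bm R\xi\|^2+W(\bm y)$, which is positive definite in $\bm z$. The derivative $\dot\xi$ does not contain $\bm u$ and is $O(\epsilon)\|\bm z\|$. Hence the coefficients of $u_1,u_2$ in $\dot V$ vanish exactly on \eqref{eq:cone}, and there
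\begin{align*}
\dot V&=\Psi+\eta|\xi|^2-\eta\|\bm y\|^2+O(\epsilon)\|\bm z\|^2\\
&\leq(-\eta+O(\epsilon))\|\bm z\|^2.
\end{align*}
This proves \eqref{eq:clf} for small $\epsilon$.
\end{proof}

\subsection{A Repelling System in Dimension Four}\label{sec:core}

In \eqref{eq:planar}, a large constant input creates a stable eigenvalue. To prevent this, we add skew-symmetric terms that grow with the input. They do not affect the derivative of $\|\bm x\|^2$, but they keep the real parts of the eigenvalues bounded. With $\bm x=(a,b)\in\C^2$, $c=6+2\ii u_1$ and $\ell=2u_2$, consider
\begin{subequations}\label{eq:core}
\begin{align}
\dot a&=(23-\ii\ell)a+w\bar a-\bar cb-w\bar b,\\
\dot b&=(-1+\ii\ell)b+ca+w\bar a.
\end{align}
\end{subequations}
In real coordinates, its matrix $\bm F_{\bm u}$ is
\begin{align*}
\begin{bmatrix}
23+u_1&3u_2&-6-u_1&-2u_1-u_2\\
-u_2&23-u_1&2u_1-u_2&-6+u_1\\
6+u_1&u_2-2u_1&-1&-2u_2\\
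2u_1+u_2&6-u_1&2u_2&-1
\end{bmatrix}.
\end{align*}
Let $\bm E=[\bm0\ \ \bm I_2]^\top\in\R^{4\times 2}$, so that $\bm E^\top\bm x=b$.

\begin{lemma}\label{lem:core}
System \eqref{eq:core} has the CLF $\frac12\|\bm x\|^2$. Moreover:
\begin{itemize}
\item[1.] For every $\bm u\in\R^2$, all eigenvalues of $\bm F_{\bm u}$ have real part greater than $11-\sqrt{120}>0$.
\item[2.] $(\bm F_{\bm u}-s\bm I)^{-1}$ is bounded uniformly over $\bm u\in\R^2$ and $\Re s\leq0$.
\item[3.] $\tr(\bm E^\top\bm F_{\bm u}^{-1}\bm E)>0$ for every $\bm u\in\R^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\bm x^\top\bm F_{\bm u}\bm x=23|a|^2-|b|^2+\Re(w\bar a^2)$. Both input coefficients vanish only if $a=0$, so \eqref{eq:clf} holds.

Put $r=|w|^2$ and note that $0\leq\ell^2\leq4r$. In the coordinates $(a,\bar a,b,\bar b)$, the matrix $s\bm I-\bm F_{\bm u}$ becomes
\begin{align*}
\begin{bmatrix}
\tau+\ii\ell&-w&\bar c&w\\
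-\bar w&\tau-\ii\ell&\bar w&c\\
-c&-w&\sigma-\ii\ell&0\\
-\bar w&-\bar c&0&\sigma+\ii\ell
\end{bmatrix}
\end{align*}
with $\tau=s-23$ and $\sigma=s+1$. We compute its determinant $\Delta$ for independent variables $\tau,\sigma$. The lower right block has determinant $D=\sigma^2+\ell^2$. Its Schur complement has the diagonal entries
\begin{align*}
\tau+\sigma(|c|^2+r)/D\pm\ii\ell\big(1+(|c|^2-r)/D\big)
\end{align*}
and the off-diagonal entries $w(2\sigma\bar c/D-1)$ and $\bar w(2\sigma c/D-1)$. Using $\Re c=6$ and $|c|^2+\ell^2=36+4r$, we obtain
\begin{align}\label{eq:Delta}
\Delta={}&\sigma^2\tau^2+2\sigma\tau(36+5r)+(36+3r)^2\notag\\
&+r\sigma(24-\sigma)+\ell^2\big((\sigma-\tau)^2-r\big).
\end{align}
In terms of $\theta=(s-11)^2-120=\sigma\tau+24$, the characteristic polynomial of $\bm F_{\bm u}$ is therefore
\begin{align}\label{eq:char}
\theta^2+(24+9r)\theta+144+9r^2+\ell^2(576-r).
\end{align}

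For the first claim, write $s-11=p+\ii q$ with real $p,q$. Then
\begin{align}\label{eq:parabola}
(\Im\theta)^2+480\Re\theta=4(p^2-120)(q^2+120),
\end{align}
so it suffices to show that the left side is negative at each root $\theta$ of \eqref{eq:char}. The constant coefficient of \eqref{eq:char} lies between $144+5r^2$ and $144+9r^2+2304r$. All coefficients are thus positive, and real roots are negative. A nonreal root has $\Re\theta=-(12+\frac92r)$, and $|\theta|^2$ equals the constant coefficient. The left side of \eqref{eq:parabola} is then at most $-\frac{45}{4}r^2+36r-5760<0$.

For the second claim, the terms of degree four in $(s,\bm u)$ in \eqref{eq:char} show that, for $\|\bm u\|=1$, the matrix $u_1\bm F_1+u_2\bm F_2$ has the characteristic polynomial $s^4+9s^2+9-\ell^2$. Its roots are simple because $0\leq\ell^2\leq4$. For large $\|\bm u\|$, the matrices $\bm F_{\bm u}/\|\bm u\|$ therefore lie in a compact set of matrices with simple spectrum. The spectral projectors of $\bm F_{\bm u}$ are then uniformly bounded, and the first claim bounds the resolvent. For $\bm u$ in a compact set, the bound follows from continuity and the decay of the resolvent as $|s|\to\infty$.

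For the third claim, evaluate \eqref{eq:Delta} at $(\tau,\sigma)=(-23,1)$, where $\Delta=\det\bm F_{\bm u}>0$. Jacobi's formula gives
\begin{align*}
\tr(\bm E^\top\bm F_{\bm u}^{-1}\bm E)=-\frac{\partial_\sigma\Delta}{\Delta}=\frac{598+208r-48\ell^2}{\Delta},
\end{align*}
which is positive since $48\ell^2\leq192r$.
\end{proof}

\subsection{Constant Control}\label{sec:constant}

The third property in Lemma~\ref{lem:core} means that, under constant input, system \eqref{eq:core} does not damp a slow oscillator attached to $b$, to leading order. Under feedback it can. This leads to our first main result.

\begin{theorem}\label{thm:constant}
For all $m\geq2$ and $N\geq1$,
\begin{align*}
\kappa_{\rm c}^\star(m,N)=\begin{cases}0&\text{if $N\geq4$ is even,}\\ 1&\text{otherwise.}\end{cases}
\end{align*}
For every even $N\geq4$, there is a two-input system with a quadratic CLF such that all eigenvalues of $\bm A_{\bm u}$ have positive real part for all $\bm u\in\R^2$.
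\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:forced}, and $N=4$ is covered by Lemma~\ref{lem:core}. For $N=2n+4$, connect the bank to the actuator \eqref{eq:act} with $\bm F_{\bm u}$ from \eqref{eq:core}, $\bm G=\bm E$ and $\bm H=-\bm E^\top$.

\emph{Existence of a CLF.} We apply Lemma~\ref{lem:inter} with $\mu=1$, $\bm R=\rho\bm E$ and $\gamma=\rho/2$, where $\rho>0$ is chosen below. With $\bm p=\bm x-\rho\bm E\xi$, we get
\begin{align*}
\Psi=\bm p^\top\bm F_0\bm x-\tfrac\rho2|\xi|^2,
\end{align*}
and \eqref{eq:cone} reads $\bm p^\top\bm F_1\bm x=\bm p^\top\bm F_2\bm x=0$. Since $\frac12\|\bm x\|^2$ is a CLF of \eqref{eq:core}, compactness gives a $\delta\in(0,1)$, independent of $\rho$, such that these two equations imply $\bm p^\top\bm F_0\bm x<0$ whenever $\bm x\neq\bm0$ and $\|\bm p-\bm x\|\leq\delta\|\bm x\|$. Thus $\Psi<0$ if $\rho|\xi|\leq\delta\|\bm x\|$. Otherwise $\|\bm x\|<\rho|\xi|/\delta$, so that $\bm p^\top\bm F_0\bm x\leq2\|\bm F_0\|\rho^2|\xi|^2/\delta^2$. Fixing $\rho<\delta^2/(4\|\bm F_0\|)$ gives $\Psi<0$ in this case too.

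\emph{Location of the spectrum.} Write the bank in real coordinates as $\dot{\bm y}=(\epsilon\bm\Omega+\epsilon^2\gamma\bm I)\bm y+\epsilon^2\bm C^\top v$ and $\xi=\bm C\bm y$. Here $\bm C=[\bm I_2\ \cdots\ \bm I_2]$, and $\bm\Omega$ is block diagonal and skew-symmetric with the simple eigenvalues $\pm\ii\omega_j$. Suppose that, for some $\bm u$, the interconnection has an eigenvalue $s$ with $\Re s\leq0$ and eigenvector $(\bm x,\bm y)\in\C^4\times\C^{2n}$. Then $\bm x=(s\bm I-\bm F_{\bm u})^{-1}\bm E\bm C\bm y$, so we may normalize $\|\bm y\|=1$. With $\bm T(s)=\bm E^\top(\bm F_{\bm u}-s\bm I)^{-1}\bm E$,
\begin{align}\label{eq:eig}
s\bm y=\epsilon\bm\Omega\bm y+\epsilon^2\big(\gamma\bm I+\bm C^\top\bm T(s)\bm C\big)\bm y.
\end{align}
By the second claim of Lemma~\ref{lem:core}, $\bm T(s)=O(1)$ uniformly in $\bm u$. Hence $s=O(\epsilon)$, and the resolvent identity gives $\bm T(s)=\bm T(0)+O(\epsilon)$. Moreover, $\|(\frac s\epsilon\bm I-\bm\Omega)\bm y\|=O(\epsilon)$. As $\bm\Omega$ is normal with simple spectrum, $\bm y$ is within $O(\epsilon)$ of one of its unit eigenvectors. Up to a phase, we thus have $\bm C\bm y=(1,\pm\ii)^\top/\sqrt2+O(\epsilon)$. Multiplying \eqref{eq:eig} by $\bm y^*$ and taking real parts yields
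\begin{align*}
\Re s=\epsilon^2\big(\gamma+\tfrac12\tr\bm T(0)+O(\epsilon)\big).
\end{align*}
By the third claim of Lemma~\ref{lem:core}, this is positive once $\epsilon$ is below a threshold independent of $\bm u$. This contradiction settles all even $N\geq4$.

\emph{Remaining dimensions.} Appending a stable state settles odd $N\geq5$. The case $N=1$ is trivial, and \eqref{eq:planar} covers $N=2$. For $N=3$, let
\begin{align*}
\bm A_{\bm u}=\begin{bmatrix}1+u_1&u_2&0\\u_2&1-u_1&1\\1&0&1\end{bmatrix},\ \
\bm L=\begin{bmatrix}-2&-8&0\\ \frac38&-2&1\\1&0&1\end{bmatrix}.
\end{align*}
If $(z_1,z_2)\neq\bm0$, the input assigns $(\dot z_1,\dot z_2)$ freely, and otherwise $\bm A_{\bm u}\bm z=\bm L\bm z$. So for every $\bm z$, some $\bm u$ gives $\bm A_{\bm u}\bm z=\bm L\bm z$. The characteristic polynomial of $\bm L$ is $(s+1)^3$, and any strict quadratic Lyapunov function of $\bm L$ is a CLF.

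The characteristic polynomial of $\bm A_{\bm u}$ is $\chi(s)=s^3-3s^2+(3-\|\bm u\|^2)s-d$ with $d=1+u_2-\|\bm u\|^2$. If two eigenvalues had negative real part, the third would be real and greater than $3$. This would give $d>0$ and $\chi(3)<0$. But $d>0$ forces $u_2<2$, and then $\chi(3)=2d+6-3u_2>0$. Hence $\kappa_{\rm c}\leq1$.
\end{proof}

By \cite[Theorem~1]{hanna2026}, the SDP relaxation is inexact at every CLF matrix of these systems when $N\geq2$. A large ratio $N/m$ alone therefore ensures neither exactness nor any positive fraction of stabilized modes.

\subsection{Open-Loop Control}\label{sec:open}

A time-varying input is more powerful than a constant one, since it can be tuned into resonance with the oscillators. We now choose an actuator that limits the mean square of the gain seen by the bank, regardless of the size of the input. This limited gain suffices to damp any one trajectory, but not three independent ones at once. The last step of the proof uses the classical fact that frequencies with distinct pairwise sums have small fourth moments \cite{rudin1960}.

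\begin{theorem}\label{thm:open}
For all $m\geq2$ and $N\geq1$, we have $1\leq\kappa_{\rm o}^\star(m,N)\leq7$. For even $N$, we have $\kappa_{\rm o}^\star(m,N)\leq6$.
\end{theorem}
\begin{proof}
Recording the feedback \eqref{eq:fb} along one nonzero trajectory gives a signal with $\dim\mathcal S(\bm u)\geq1$. The upper bound is trivial for $N\leq5$, and odd $N\geq7$ follows from the even case by appending a stable state. For $N=2n+4$, connect the bank with $\gamma=9/20$ to the actuator
\begin{align}\label{eq:sat}
\dot a=-a-w\bar b+\xi,\qquad\dot b=-b+w\bar a,\qquad v=b,
\end{align}
with $\bm x=(a,b)\in\C^2$.

\emph{Existence of a CLF.} Apply Lemma~\ref{lem:inter} with $\mu=3$ and $\bm R\xi=(\xi/2,-\xi/2)$. The inner product of $\bm x-\bm R\xi$ with $(-w\bar b,w\bar a)$ is $\frac12\Re(w\bar\xi(\bar a+\bar b))$, so \eqref{eq:cone} means $\xi(a+b)=0$. If $\xi=0$, then $\Psi=-3\|\bm x\|^2$. If $b=-a$, then with $d=a-\xi/2$,
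\begin{align*}
\Psi=-6|d|^2-\Re(\bar\xi d)-\tfrac1{20}|\xi|^2,
\end{align*}
which is negative definite in $(d,\xi)$ because $4\cdot6/20>1$.

\emph{The effective gain.} Fix any locally integrable signal $w$. The vector $\bm p=(\bar a,b)^\top$ satisfies
\begin{align*}
\dot{\bm p}=(\bm K-\bm I)\bm p+\begin{bmatrix}\bar\xi\\0\end{bmatrix},\qquad\bm K=\begin{bmatrix}0&-\bar w\\w&0\end{bmatrix}.
\end{align*}
Let $\bm g$ solve the same equation with $\bar\xi$ replaced by $1$ and $\bm g(0)=\bm0$. Since $\bm K$ is skew-Hermitian,
\begin{align*}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\bm g\|^2=-\|\bm g\|^2+\Re g_1\leq\tfrac14-|g_2|^2.
\end{align*}
Consequently $\|\bm g\|\leq1$, and for all $T>0$,
\begin{align}\label{eq:gain}
\frac1T\int_0^T|g_2|^2\,\mathrm dt\leq\frac14.
\end{align}

Consider a solution with $\bm x(0)=\bm0$ and $\bm y(0)\neq\bm0$. The error $\bm e=\bm p-\bm g\bar\xi$ satisfies $\bm e(0)=\bm0$ and $\dot{\bm e}=(\bm K-\bm I)\bm e-\bm g\dot{\bar\xi}$. As long as $q:=\|\bm e\|/\|\bm y\|\leq1$, we have $|v|\leq(\sqrt n+1)\|\bm y\|$. Hence $\|\dot{\bm y}\|$ and $|\dot\xi|$ are at most $C_0\epsilon\|\bm y\|$, where $C_0$ depends only on $n$. During this time $\bm y$ cannot reach zero, and $\dot q\leq-q+2C_0\epsilon$ almost everywhere. If $2C_0\epsilon<1$, it follows that $q\leq2C_0\epsilon$ for all time. Thus $\bm y$ never vanishes, and
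\begin{align}\label{eq:port}
v=g_2\bar\xi+O(\epsilon)\|\bm y\|.
\end{align}
The function $g_2$ is the same for all these solutions.

\emph{Growth of three-dimensional volumes.} Suppose that $\dim\mathcal S(\bm u)\geq7$. Since $\bm x(0)=\bm0$ imposes four real conditions, there is a three-dimensional real space of solutions that have $\bm x(0)=\bm0$ and tend to zero. Collect the $\bm y$-components of a basis in $\bm Y(t)\in\C^{n\times3}$. As no nonzero solution in this space has $\bm y(t)=\bm0$, the Gram matrix $\bm\Gamma=\Re(\bm Y^*\bm Y)$ is positive definite. Define
\begin{align*}
\bm P=\bm Y\bm\Gamma^{-1}\bm Y^\top,\qquad f=\bm1^\top\bm P\bm1.
\end{align*}
Neither the complex symmetric matrix $\bm P$ nor $\frac{\mathrm d}{\mathrm dt}\log\det\bm\Gamma$ depends on the choice of basis. At any given time we may therefore compute in a basis for which $\bm\Gamma=\bm I$ at that time. Then $f=\xi_1^2+\xi_2^2+\xi_3^2$, where $\xi_1,\xi_2,\xi_3$ are the outputs of the basis solutions, and \eqref{eq:bank} and \eqref{eq:port} give
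\begin{align}\label{eq:vol}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\log\det\bm\Gamma=\epsilon^2\big(3\gamma+\Re(g_2\bar f)+O(\epsilon)\big).
\end{align}
In the same basis, $\dot{\bm Y}=\ii\epsilon\bm\Lambda\bm Y+O(\epsilon^2)$. Hence $\dot{\bm\Gamma}=O(\epsilon^2)$ and
\begin{align}\label{eq:P}
\dot P_{jk}=\ii\epsilon(\omega_j+\omega_k)P_{jk}+O(\epsilon^2).
\end{align}
Furthermore, $\|\bm P\|_F^2$ equals the sum of the squares (without moduli) of the entries of $\bm Y^*\bm Y$. The diagonal entries are $1$ and the others are purely imaginary, so $\|\bm P\|_F^2\leq3$.

Let $\bm h$ be the vector with entries $P_{jj}$ and $2P_{jk}$, $j<k$. Then $f=\bm1^\top\bm h$ and $\|\bm h\|^2\leq2\|\bm P\|_F^2\leq6$. The frequencies $2^j+2^k$, $j\leq k$, are distinct. If $\tilde{\bm X}$ is the matrix in \eqref{eq:avg} for these frequencies, then \eqref{eq:P} implies
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}\,\bm h^*\tilde{\bm X}\bm h=\epsilon\big(|f|^2-\|\bm h\|^2\big)+O(\epsilon^2).
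\end{align*}
Since $\bm h$ is bounded, integration yields
\begin{align}\label{eq:f}
\limsup_{T\to\infty}\frac1T\int_0^T|f|^2\,\mathrm dt\leq6+O(\epsilon).
\end{align}
We integrate \eqref{eq:vol} and apply the Cauchy--Schwarz inequality with \eqref{eq:gain} and \eqref{eq:f} to obtain
\begin{align*}
\liminf_{T\to\infty}\frac{\log\det\bm\Gamma(T)}{2T}\geq\epsilon^2\Big(\frac{27}{20}-\frac{\sqrt6}{2}-O(\epsilon)\Big).
\end{align*}
The right side is positive once $\epsilon$ is below a threshold that depends only on $n$. This contradicts $\bm\Gamma(T)\to\bm0$, so $\kappa_{\rm o}\leq6$.
\end{proof}

Both theorems carry over to switched systems. For $m=2$, the values of \eqref{eq:fb} lie in some triangle with vertices $\bm u^1,\bm u^2,\bm u^3$. Hence $\min_j\bm z^\top\bm Q\bm A_{\bm u^j}\bm z<0$ for $\bm z\neq\bm0$, which is the condition for quadratic stabilizability by switching. With two subsystems, this condition forces a Hurwitz convex combination \cite{feron1996}. With three, it is compatible with all convex combinations being repelling, for every even $N\geq4$. In every dimension, it is also compatible with no switching signal stabilizing more than seven modes.

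\subsection{Robustness to Model Perturbations}\label{sec:robust}

Learned matrices carry errors, so we finally ask how small $\kappa_{\rm c}$ can be on an open set of systems. Here there is an elementary limit. If $\bm B_1$ has no eigenvalue on the imaginary axis, then one of the limits $u_1\to\pm\infty$ shows that
\begin{align}\label{eq:half}
\kappa_{\rm c}\geq\lceil N/2\rceil.
\end{align}
This holds on an open dense set of systems, with or without a CLF. For two inputs, a quadratic CLF adds nothing to this guarantee.

\begin{theorem}\label{thm:robust}
Let $m,N\geq2$, and let $k_m<\sqrt m$ be the least integer $k\geq0$ with $(k+1)(k+2)\geq m$. There is a nonempty open set of tuples $(\bm A,\bm B_1,\dots,\bm B_m)$ that share a quadratic CLF and satisfy
\begin{align*}
\kappa_{\rm c}\leq\lceil N/2\rceil+k_m.
\end{align*}
For $m=2$, where $k_m=0$, this bound is optimal.
\end{theorem}
\begin{proof}
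Let $n=\lfloor N/2\rfloor$. Drive the bank with $\gamma=1$ directly by $v=w\bar\xi$. For every $\bm y$, some $w$ gives $v=-2\xi$, and \eqref{eq:storage} with $\eta=1$ becomes $\dot W=(-1+O(\epsilon))\|\bm y\|^2$. Fix $\epsilon$ small enough that $W$ is a CLF. The system has the form
\begin{align}\label{eq:sympl}
\dot{\bm y}=\epsilon^2\bm y+\ii\epsilon\bm\Lambda\bm y+\bm M_{\bm u}\bar{\bm y},\qquad\bm M_{\bm u}=\sum_{i=1}^mu_i\bm M_i,
\end{align}
with the complex symmetric matrices $\bm M_1=\epsilon^2\bm1\bm1^\top$, $\bm M_2=\ii\bm M_1$, and $\bm M_i=\bm0$ for $i>2$.

Next, we perturb the $\bm M_i$ within the complex symmetric matrices so that $\operatorname{rank}\bm M_{\bm u}\geq n-k_m$ for all real $\bm u\neq\bm0$. There is nothing to do if $k_m\geq n$. Otherwise, the complex symmetric matrices of rank less than $n-k_m$ form a variety of real codimension $(k_m+1)(k_m+2)\geq m$. The tuples that violate the rank condition at a given unit vector $\bm u$ have the same codimension. Their union over the $(m-1)$-dimensional sphere is a semialgebraic set of positive codimension. An arbitrarily small perturbation thus suffices, and $W$ remains a CLF.

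Let $\bm A,\bm B_i$ be the real matrices of the perturbed system \eqref{eq:sympl}, and consider
\begin{align}\label{eq:hemi}
u_0\bm A+\sum_{i=1}^mu_i\bm B_i,\qquad u_0\geq0,\quad u_0^2+\|\bm u\|^2=1.
\end{align}
This matrix is the sum of $u_0\epsilon^2\bm I$ and the real-linear map $\bm y\mapsto\ii u_0\epsilon\bm\Lambda\bm y+\bm M_{\bm u}\bar{\bm y}$. The latter is Hamiltonian for the symplectic form $\Im(\bm y^*\bm y')$, so its spectrum is symmetric about the origin. For $u_0>0$, \eqref{eq:hemi} therefore has at least $n$ eigenvalues with positive real part. For $u_0=0$, it is also a real symmetric matrix of rank at least $2(n-k_m)$, and so has at least $n-k_m$ positive eigenvalues. If $N$ is odd, we append a stable state, which preserves these counts.

The hemisphere in \eqref{eq:hemi} is compact. By continuity of the spectrum, all tuples in a neighborhood of $(\bm A,\bm B_1,\dots,\bm B_m)$ still have at least $n-k_m$ eigenvalues with positive real part at every point of it. On a possibly smaller neighborhood, they also share the CLF. Every $\bm A_{\bm u}$ is a positive multiple of a matrix \eqref{eq:hemi}, so $\kappa_{\rm c}\leq N-n+k_m$. Optimality for $m=2$ follows from \eqref{eq:half}.
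\end{proof}

In particular, the equivalence between quadratic CLFs and constant stabilizing inputs fails on a set of positive measure whenever $m\geq2$ and $N\geq2k_m+2$. This includes every pair $m\in\{2,5,8\}$, $10\leq N\leq100$ tested in \cite{hanna2026}. It is consistent with those experiments, because our open sets may be very small, and because $\bm Q$ is drawn there at random and not required to be a CLF matrix.

\section{Conclusion}\label{sec:conclusion}

For homogeneous bilinear systems with unconstrained inputs, the link between quadratic CLFs and constant control breaks down in the worst case as soon as a second input is present. The guarantee drops from $N$ stabilized modes to zero or one, and open-loop signals restore at most seven. For two inputs, the worst value on an open set of systems is $\lceil N/2\rceil$. Any multi-input extension of the single-input theorem must therefore use more than high dimension, such as a probabilistic model, the structure of a dictionary, or a quantitative descent margin. Our examples rely on a time-scale separation that grows with $N$ and do not exclude such extensions. The exact value of $\kappa_{\rm o}^\star(m,N)$ for $m\geq2$ and large $N$ remains open.

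\end{document}
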